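# Teach What Is Missing: Tight Round Complexity for Non-Convex Federated Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

In federated learning (FL), heterogeneous data makes local training drift. Ye et al. (2024) counter this with FedCOG, which distills the global model on generated data. Their main theorem reaches gradient norm $\epsilon$ in $O\big(\frac{L\Delta}{\epsilon^2}(\beta+\frac\kappa\epsilon)\big)$ rounds, plus noise terms. Here $L$ is the smoothness, $\Delta$ is the initial gap, and $\beta,\kappa$ measure gradient dissimilarity. We give each client a complementary teacher and reduce this count, for small $\epsilon$, to
$$O\Big(\frac{\rho\Delta}{\epsilon^2}\min\Big\{\beta+\frac\kappa\epsilon,\ \sqrt{L/\rho}\Big\}\Big),$$
given enough local steps. The constant $\rho\le L$ bounds the negative curvature of the task losses and the curvature of the distillation losses. Our full bound covers any noise level and any number of local steps. It has two further properties: 1) outside the nearly homogeneous regime, no zero-respecting algorithm improves it, except possibly by a logarithm of the number of clients in one noise term; and 2) the original update is slower by a factor $\kappa/\epsilon$ under every schedule of learning rates up to $1/L$.

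## 1 Introduction

Federated learning trains one model on data held by many clients. Communication is expensive, so each client takes several gradient steps between two exchanges. When the clients' data differ, these steps pull the local models apart.

FedCOG (Ye et al., 2024) addresses this by adding a distillation loss on generated data. Its convergence theorem assumes that all clients generate the same data, and it recovers the rate of FedAvg. Later analyses improve some terms of that rate. However, once the dissimilarity $\kappa$ exceeds the target accuracy $\epsilon$, the best guarantees we know under gradient dissimilarity alone belong to methods that take no local steps.

In this paper, we determine how much local steps can help in this regime. The answer depends on the negative curvature $\rho$ of the losses. One may always take $\rho=L$, but $\rho$ can be far smaller. For instance, a cross-entropy loss has negative curvature at most $2M$ if every logit has Hessian norm at most $M$, however large its Gauss–Newton matrix is.

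We propose FedCOG with **C**omplementary **T**eachers (**FedCOG-CT**). Each client is drawn toward the global model shifted against that client's own past drift. Table 1 compares the resulting bound with earlier ones.

**Table 1.** Rounds needed for $\mathbb E\|\nabla F\|^2\le\epsilon^2$, in units of $\Delta/\epsilon^2$ and for small $\epsilon$. There are $K$ equally weighted clients and $\tau\ge2$ local steps, and $S=\sigma^2/(\tau\epsilon^2)$.

| Method | Rounds |
|---|---|
| FedCOG (Ye et al., 2024) | $L(\beta+\kappa/\epsilon+\sqrt S+S/K)$ |
| FedAvg, $\beta=1$ (Luo et al., 2025) | $L/\tau+\rho+L(\kappa/\epsilon+\sqrt S+S/K)$ |
| Minibatch SGD; SCAFFOLD (Karimireddy et al., 2020) | $L+LS/K$ |
| Accelerated proximal minibatch methods, up to logarithms | $\sqrt{\rho L}+\rho S/K$ |
| **FedCOG-CT (Theorem 5.6)** | $\sqrt{\rho L}/\tau+\rho S/K+\min\{\sqrt{\rho L},\ \rho(\beta+\kappa/\epsilon+S)\}$ |

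For example, let $\chi=L/\rho$, $\sigma=0$, $\beta=1$, $\kappa/\epsilon=\chi^{1/4}$ and $\tau\ge\sqrt\chi$. The five rows are then $\rho$ times $\chi^{5/4}$, $\chi^{5/4}$, $\chi$, $\chi^{1/2}$ and $\chi^{1/4}$.

Our contributions are:

- We prove the last row of Table 1, with client-specific generated data and one vector exchanged per client and round.
- We prove a matching lower bound, up to a factor $\log K$ in one noise term. The dependence on both $\beta$ and $\kappa$ is tight up to constants.
- We show that scheduling the learning rate of the original update cannot give this rate.

## 2 Related Work

**Convergence under data heterogeneity.** The analysis of Ye et al. (2024) follows Wang et al. (2020). Sharper results come in two kinds. **1) Under gradient dissimilarity,** Luo et al. (2025) use weak convexity to improve the optimization term of FedAvg, but their drift and noise terms retain $L$. Patel et al. (2026) improve the drift term for convex losses. **2) Under Hessian similarity,** Patel et al. (2022) and Tovmasyan et al. (2026) replace $L$ by a similarity constant. Under our assumptions that constant can be of order $L$. Our result needs neither convexity nor Hessian similarity.

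**Proximal and primal-dual methods.** Our method combines known components. (1) Reducing a weakly convex problem to strongly convex ones gives the iteration count $\sqrt{\rho L}\Delta/\epsilon^2$ (Carmon et al., 2018) and the sample count $\rho\Delta\sigma^2/\epsilon^4$ (Allen-Zhu, 2018; Wang & Srebro, 2019). The fourth row of Table 1, which is one branch of our minimum, is due to this line of work. Our last phase adapts Allen-Zhu's doubling regularization. (2) The shift of our teacher is a dual variable, as in consensus ADMM, FedPD (Zhang et al., 2020) and FedDyn (Acar et al., 2021). Lan et al. (2020) and Scaman et al. (2018) showed that such methods need only $O(1/\epsilon)$ rounds on Lipschitz convex problems. (3) Our local steps are those of accelerated SGD (Lan, 2012). What is new here is the second branch of the minimum and its optimality.

**Lower bounds.** We build on the non-convex chain of Carmon et al. (2021), which Zhou & Gu (2019) applied to weakly convex functions. We split its links between clients as in Arjevani & Shamir (2015), and hide coordinates by noise as in Arjevani et al. (2023) and Woodworth et al. (2021). The difficulty is to keep the dissimilarity independent of the length of the chain. Without this, one obtains the heterogeneity term $\min\{\kappa^2,L\Delta\}/\epsilon^2$ of Patel et al. (2022). Lemma A.1 supplies the missing estimate. For lower bounds specific to convex FedAvg, see Glasgow et al. (2022).

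## 3 Problem Formulation

There are $K$ clients with task losses $F_k$ and weights $p_k\ge0$ summing to one. Write
$$F=\sum_kp_kF_k,\qquad \omega=\sum_kp_k^2 .$$
In each round, every client evaluates $\tau$ stochastic gradients and then communicates. Starting from $\theta_0$, we seek $\hat\theta$ with $\mathbb E\|\nabla F(\hat\theta)\|^2\le\epsilon^2$.

In FedCOG, client $k$ generates a dataset $\widehat{\mathcal D}_k$ from the global model $\theta$. With $\mathbf p$ denoting the model's prediction, it forms the distillation loss
$$Q_k(x)=\frac{\lambda_{kd}}{|\widehat{\mathcal D}_k|}\sum_{a\in\widehat{\mathcal D}_k}KL\big(\mathbf p(\theta;a),\mathbf p(x;a)\big).$$
It then takes $\tau$ SGD steps on $\Phi_k=F_k+Q_k$ from $\theta$, and the server averages the results.

Since $Q_k\ge0$ and $Q_k(\theta)=0$, we have $\nabla Q_k(\theta)=0$. The gradient of $\sum_kp_k\Phi_k$ at $\theta$, which is what Ye et al. bound, therefore equals $\nabla F(\theta)$. We allow any generation rule, and it may depend on the client and on the past iterates.

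## 4 Methodology

FedCOG-CT groups rounds into epochs. An epoch starts from a global model $\theta$, generates data once, and approximately minimizes $f=\sum_kp_kf_k$, where
$$f_k(x)=F_k(x)+Q_k(x)+\frac r2\|x-\theta\|^2. \tag{1}$$
With the constants of Section 5, define
$$\chi=\frac L\rho,\qquad S=\frac{\sigma^2}{\tau\epsilon^2},\qquad H=\frac{\sqrt\chi}{\tau}+\beta+\frac\kappa\epsilon+S,\qquad J=\lceil\log_2(2\chi)\rceil .$$

### 4.1 Local Model Training with Complementary Teachers

Each client accumulates its disagreement with the server in a vector $c_k$. Its teacher $\vartheta_k$ is the latest broadcast, moved in the direction opposite to $c_k$.

**Algorithm 1: Epoch$(\theta,r,\delta)$.**

1. Set $n=\lceil256H/\delta^2\rceil$, $N=n\tau$ and $\eta=16/(\delta rN^2)$. Let $B_t=\{(t-1)\tau+1,\dots,t\tau\}$, $W_t=\sum_{j\in B_t}j$ and $w_t=W_t/(\tau N)\le1$.
2. Each client generates data from $\theta$, forms $f_k$, and sets $x_k^0=z_k^0=\bar u^0=\theta$ and $c_k^0=0$.
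3. In round $t=1,\dots,n$, each client $k$ does the following.
   - Set the teacher $\vartheta_k^t=\bar u^{t-1}-w_tc_k^{t-1}$.
   - For $j\in B_t$, draw a stochastic gradient $g_k^j$ of $f_k$ at $\tilde x_k^j=\frac{(j-1)x_k^{j-1}+2z_k^{j-1}}{j+1}$, and set
   $$z_k^j=\frac{z_k^{j-1}-\eta jg_k^j+(j/W_t)\vartheta_k^t}{1+j/W_t},\qquad x_k^j=\frac{(j-1)x_k^{j-1}+2z_k^j}{j+1}.$$
   - Upload $u_k^t=\sum_{j\in B_t}(j/W_t)z_k^j$ and receive $\bar u^t=\sum_ip_iu_i^t$.
   - Set $c_k^t=c_k^{t-1}+w_t(u_k^t-\bar u^t)$.
4. Return $\theta^+=\sum_tW_t\bar u^t\big/\sum_tW_t$.

### 4.2 Schedule of Epochs

Each epoch starts from the output of the previous one. Let $m=\lceil\rho\Delta/\epsilon^2\rceil$, and draw $I$ uniformly from $\{1,\dots,m\}$, independently of the run.

1. **Search.** Run $I$ epochs with $(r,\delta)=(4\rho,1/4)$.
2. **Refinement.** For $i=1,\dots,J$, run one epoch with $(r,\delta)=(2^{i+2}\rho,1/J)$. The last output is $\hat\theta$.

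**Pooled mode.** If $\beta+\kappa/\epsilon+S>\sqrt\chi$, we run the same procedure for one virtual client. It has losses $F$ and $\sum_kp_kQ_k$ and takes one step per round. Its stochastic gradient is the weighted average of the clients' $\tau$-sample means at the common query point. In $H$, the parameters $(\tau,\beta,\kappa,\sigma^2)$ are then replaced by $(1,1,0,\omega\sigma^2/\tau)$.

### 4.3 Discussions

**Compatibility.** In both modes the server needs only one weighted sum per round, so Secure Aggregation still applies. Clients compute their teachers and $\theta^+$ from their own state and the broadcasts.

**Communication and computation.** A round costs the same communication and the same number of gradients as in FedCOG. Each client stores a constant number of extra vectors.

**Role of the generated data.** The assumptions allow $Q_k=0$, so the speed-up is not due to the generated data. It comes from the modified update and holds for every admissible generation rule.

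## 5 Theoretical Convergence Analysis

Below, $C$ and $c$ denote positive absolute constants, which may change between occurrences.

**Assumption 5.1 (Smoothness).** For some $0<\rho\le L$, each $F_k$ is $L$-smooth, each $F_k+\frac\rho2\|\cdot\|^2$ is convex, and each $Q_k$ is $\rho$-smooth.

**Assumption 5.2 (Bounded Gap).** $F(\theta_0)-\inf F\le\Delta$.

**Assumption 5.3 (Unbiased Gradient and Bounded Variance).** Given the past, the stochastic gradients of $F_k+Q_k$ are unbiased, are independent across clients, and have variance at most $\sigma^2$.

**Assumption 5.4 (Bounded Dissimilarity).** For some $\beta\ge1$, $\kappa\ge0$ and all $x$,
$$\sum_kp_k\|\nabla F_k(x)\|^2\le\beta^2\|\nabla F(x)\|^2+\kappa^2 .$$

Suppose the assumptions of Ye et al. hold with smoothness $L_0$ for every generated dataset, including the empty one. Then ours hold with $\rho=L=2L_0$. Using a smaller $\rho$ requires a correspondingly small weight $\lambda_{kd}$.

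The main step is the following lemma.

**Lemma 5.5 (Accuracy of one epoch).** *Let $r\ge4\rho$ and $0<\delta\le1$. Let $y$ minimize $f$, and put $G=r\|\theta-y\|$. Conditionally on the past and on the generated data,*
$$r^2\,\mathbb E\|\theta^+-y\|^2\le\delta\,(G^2+\epsilon^2).$$

**Theorem 5.6 (Optimization bound).** *Under Assumptions 5.1–5.4, for every $\tau\ge1$ and $\epsilon>0$, FedCOG-CT returns $\hat\theta$ with $\mathbb E\|\nabla F(\hat\theta)\|^2\le C\epsilon^2$ after at most*
$$C\Big(\frac{\rho\Delta}{\epsilon^2}+J^3\Big)H^*\ \text{ rounds},\qquad H^*=\frac{\sqrt\chi}\tau+\omega S+\min\Big\{\sqrt\chi,\ \beta+\frac\kappa\epsilon+S\Big\}.$$

Rescaling $\epsilon$ gives accuracy exactly $\epsilon^2$ within the same order of rounds. Already for $\rho=L$, the bound is free of the $\beta$, $\kappa$ and $\sqrt S$ terms in the first row of Table 1. Solving for $\epsilon$ gives a rate.

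**Corollary 5.7 (Convergence rate).** *With a budget of $T$ rounds, FedCOG-CT can be tuned so that*
$$\mathbb E\|\nabla F(\hat\theta)\|^2\le C\left[\frac{\sqrt{\rho L}\Delta}{\tau T}+\sqrt{\frac{\rho\Delta\omega\sigma^2}{\tau T}}+\min\left\{\frac{\sqrt{\rho L}\Delta}{T},\ \frac{\beta\rho\Delta}T+\Big(\frac{\rho\Delta\kappa}T\Big)^{2/3}+\sqrt{\frac{\rho\Delta\sigma^2}{\tau T}}\right\}\right]$$
*whenever the right-hand side is at most $\rho\Delta/J^3$.*

We next show that this is essentially the best possible. An algorithm started at $\theta_0=0$ is *zero-respecting* if each query of a client is supported on coordinates that were nonzero in an earlier gradient of that client, or in any gradient of an earlier round. The output must be supported on coordinates that were nonzero in some gradient. Messages may have any size. When $Q_k=0$, this class contains all methods in Table 1.

**Theorem 5.8 (Lower bound for zero-respecting algorithms).** *Let $K$ be even, $p_k=1/K$, $\rho\Delta\ge C\epsilon^2$ and $\beta+\kappa/\epsilon\ge C$. There is an instance of Assumptions 5.1–5.4, with $Q_k=0$, on which every zero-respecting algorithm that achieves $\mathbb E\|\nabla F(\hat\theta)\|^2\le\epsilon^2$ in $T$ rounds has*
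$$T\ge c\,\frac{\rho\Delta}{\epsilon^2}\left[\frac{\sqrt\chi}\tau+\frac SK+\min\Big\{\sqrt\chi,\ \beta+\frac\kappa\epsilon\Big\}+\min\Big\{\frac{\sqrt\chi}{\log K},\ S\Big\}\right].$$

If also $\rho\Delta\ge J^3\epsilon^2$, Theorems 5.6 and 5.8 agree within a factor $O(\log K)$. They agree within a constant whenever $S\le\beta+\kappa/\epsilon$, and in particular for exact gradients.

Finally, the change of update is necessary.

**Theorem 5.9 (Lower bound for the original update).** *Let $\tau\ge2$, $\kappa\ge400\epsilon$ and $\rho\Delta\ge C\epsilon^2$. There is a two-client instance with $\beta=1$, $\sigma=0$ and $Q_k=0$ with the following property. For any per-round learning rates $\eta_t\in(0,1/L]$, FedCOG needs at least*
$$c\,\frac\kappa\epsilon\cdot\frac{\rho\Delta}{\epsilon^2}\min\Big\{\sqrt\chi,\ \frac\kappa\epsilon\Big\}$$
*rounds to produce a global model with $\|\nabla F\|\le\epsilon$.*

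For $\tau\ge\sqrt\chi$ and $\rho\Delta\ge J^3\epsilon^2$, this exceeds the bound of Theorem 5.6 by a factor of order $\kappa/\epsilon$. All proofs are in the appendix.

## 6 Conclusion and Future Works

We improved the convergence guarantee of FedCOG by adding complementary teachers, and we showed that the new dependence on heterogeneity is optimal. Local steps save rounds when $\beta+\kappa/\epsilon+S\ll\sqrt{L/\rho}$. Once $\beta+\kappa/\epsilon$ exceeds a constant multiple of $\sqrt{L/\rho}$, they save at most a constant factor in the worst case. We have not removed the factor $\log K$ or the additive $J^3$. Our lower bound does not cover nearly homogeneous clients or algorithms that are not zero-respecting. The method also needs the problem constants, and we have not evaluated it empirically.

## References

- D. A. E. Acar et al. Federated learning based on dynamic regularization. ICLR, 2021.
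- Z. Allen-Zhu. How to make the gradients small stochastically. NeurIPS, 2018.
- Y. Arjevani, O. Shamir. Communication complexity of distributed convex learning and optimization. NeurIPS, 2015.
- Y. Arjevani et al. Lower bounds for non-convex stochastic optimization. Math. Program., 2023.
- Y. Carmon, J. Duchi, O. Hinder, A. Sidford. Accelerated methods for nonconvex optimization. SIAM J. Optim., 2018.
- Y. Carmon, J. Duchi, O. Hinder, A. Sidford. Lower bounds for finding stationary points II. Math. Program., 2021.
- M. Glasgow, H. Yuan, T. Ma. Sharp bounds for federated averaging (local SGD) and continuous perspective. AISTATS, 2022.
- S. P. Karimireddy et al. SCAFFOLD: Stochastic controlled averaging for federated learning. ICML, 2020.
- G. Lan. An optimal method for stochastic composite optimization. Math. Program., 2012.
- G. Lan, S. Lee, Y. Zhou. Communication-efficient algorithms for decentralized and stochastic optimization. Math. Program., 2020.
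- R. Luo, S. Stich, S. Horváth, M. Takáč. Revisiting LocalSGD and SCAFFOLD: Improved rates and missing analysis. AISTATS, 2025.
- K. K. Patel et al. Towards optimal communication complexity in distributed non-convex optimization. NeurIPS, 2022.
- K. K. Patel et al. What's in a smoothness constant? Tighter rates for Local SGD with bounded second-order heterogeneity. arXiv:2607.14731, 2026.
- K. Scaman et al. Optimal algorithms for non-smooth distributed optimization in networks. NeurIPS, 2018.
- Z. Tovmasyan et al. SCAFFOLD under Hessian similarity: Sharp convergence rates. arXiv:2610.35663, 2026.
- J. Wang et al. Tackling the objective inconsistency problem in heterogeneous federated optimization. NeurIPS, 2020.
- W. Wang, N. Srebro. Stochastic nonconvex optimization with large minibatches. ALT, 2019.
- B. Woodworth, B. Bullins, O. Shamir, N. Srebro. The min-max complexity of distributed stochastic convex optimization with intermittent communication. COLT, 2021.
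- R. Ye, Y. Du, Z. Ni, S. Chen, Y. Wang. Fake it till make it: Federated learning with consensus-oriented generation. ICLR, 2024. arXiv:2312.05966.
- X. Zhang et al. FedPD: A federated learning framework with optimal rates and adaptivity to non-IID data. arXiv:2005.11418, 2020.
- D. Zhou, Q. Gu. Lower bounds for smooth nonconvex finite-sum optimization. ICML, 2019.

## A Appendix

### A.1 Preliminaries

For a family $a=(a_k)$, write $\|a\|_p^2=\sum_kp_k\|a_k\|^2$, with inner product $\langle\cdot,\cdot\rangle_p$. Let $Q=\sum_kp_kQ_k$.

Fix an epoch with $r\ge4\rho$. Each $f_k$ in (1) is $\frac r2$-strongly convex and $\ell$-smooth with $\ell=2L+r$. Moreover,
$$0\le Q_k(x)\le\tfrac\rho2\|x-\theta\|^2,\qquad\|\nabla Q_k(x)\|\le\rho\|x-\theta\|. \tag{2}$$
The condition $\nabla f(y)=0$ gives
$$\nabla F(y)+\nabla Q(y)=r(\theta-y),\qquad\|\nabla F(y)\|\le(1+\rho/r)G\le2G. \tag{3}$$
It also gives $\nabla f_k(y)=\nabla(F_k-F)(y)+\nabla(Q_k-Q)(y)$. By Assumption 5.4 and (2),
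$$\zeta^2:=\sum_kp_k\|\nabla f_k(y)\|^2\le2\big[4(\beta^2-1)G^2+\kappa^2\big]+2G^2\le8\beta^2G^2+2\kappa^2. \tag{4}$$

### A.2 Proof of Lemma 5.5

**Constraint on the local learning rate.** Since $N\ge256\sqrt\chi/\delta^2$ and $\ell/r\le\frac32\chi$, we have $\eta\ell\le24\chi/(\delta N^2)\le1/4$.

**One local step.** We drop the index $k$ and let $A_j=j(j+1)/2$. Then
$$A_jx^j=A_{j-1}x^{j-1}+jz^j,\qquad x^j-\tilde x^j=\frac j{A_j}(z^j-z^{j-1}).$$
Let $\mathcal L$ be the linearization of $f_k$ at $\tilde x^j$. Smoothness, $j^2\le2A_j$ and $\mathcal L\le f_k$ give
$$\begin{aligned}A_jf_k(x^j)&\le A_{j-1}\mathcal L(x^{j-1})+j\mathcal L(z^j)+\ell\|z^j-z^{j-1}\|^2\\&\le A_{j-1}f_k(x^{j-1})+jf_k(y)+j\langle\nabla f_k(\tilde x^j),z^j-y\rangle+\ell\|z^j-z^{j-1}\|^2.\end{aligned}\tag{5}$$
For $j\in B_t$, the update reads $\eta jg^j=z^{j-1}-z^j-\frac j{W_t}(z^j-\vartheta^t)$. Hence
$$\eta j\langle g^j,z^j-y\rangle=\tfrac12\big(\|z^{j-1}-y\|^2-\|z^j-y\|^2-\|z^j-z^{j-1}\|^2\big)-\tfrac j{W_t}\langle z^j-\vartheta^t,z^j-y\rangle. \tag{6}$$
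The noise $\xi^j=g^j-\nabla f_k(\tilde x^j)$ satisfies
$$-\eta j\langle\xi^j,z^j-y\rangle\le-\eta j\langle\xi^j,z^{j-1}-y\rangle+\eta^2j^2\|\xi^j\|^2+\tfrac14\|z^j-z^{j-1}\|^2, \tag{7}$$
and the first term on the right has mean zero.

Multiply (5) by $\eta$ and insert (6) and (7). The total coefficient of $\|z^j-z^{j-1}\|^2$ is $\eta\ell-\frac12+\frac14\le0$. Now sum over $j$, and within each round apply Jensen's inequality to the convex map $z\mapsto\langle z-\vartheta^t,z-y\rangle$ with weights $j/W_t$. Averaging over clients gives
$$\mathbb E\Big[\underbrace{\eta A_N\sum_kp_k\big(f_k(x_k^N)-f_k(y)\big)}_{T_1}+\underbrace{\sum_{t=1}^n\langle u^t-\vartheta^t,u^t-y\rangle_p}_{T_2}\Big]\le\tfrac12\|\theta-y\|^2+\eta^2N^3\sigma^2. \tag{8}$$

**Bounding $T_1$ in (8).** We have $A_Nx_k^N=\sum_tW_tu_k^t$. Therefore
$$\theta^+=\sum_kp_kx_k^N,\qquad A_N(x_k^N-\theta^+)=\tau Nc_k^n .$$
Strong convexity and $\sum_kp_k\nabla f_k(y)=0$ give
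$$\begin{aligned}T_1&\ge\eta A_N\sum_kp_k\Big[\langle\nabla f_k(y),x_k^N-\theta^+\rangle+\frac r4\|x_k^N-y\|^2\Big]\\&\ge-\eta\tau N\zeta\|c^n\|_p+\frac{\eta rN^2}8\|\theta^+-y\|^2.\end{aligned}$$

**Bounding $T_2$ in (8).** Let $v_k^t=u_k^t-\bar u^t$. Both $v^t$ and $c^{t-1}$ have weighted mean zero, so
$$\langle u^t-\vartheta^t,u^t-y\rangle_p=\langle\bar u^t-\bar u^{t-1},\bar u^t-y\rangle+\|v^t\|_p^2+w_t\langle c^{t-1},v^t\rangle_p .$$
The first term is at least $\frac12(\|\bar u^t-y\|^2-\|\bar u^{t-1}-y\|^2)$. Since $c^t=c^{t-1}+w_tv^t$ and $w_t\le1$, the other two add up to at least $\frac12(\|c^t\|_p^2-\|c^{t-1}\|_p^2)$. Summing over $t$,
$$T_2\ge\tfrac12\|c^n\|_p^2-\tfrac12\|\theta-y\|^2 .$$

**Combining the bounds.** Insert both estimates into (8), and use $\frac12\|c^n\|_p^2-\eta\tau N\zeta\|c^n\|_p\ge-\frac12(\eta\tau N\zeta)^2$. This yields
$$\frac{\eta rN^2}8\,\mathbb E\|\theta^+-y\|^2\le\|\theta-y\|^2+\eta^2N^4\Big(\frac{\sigma^2}{n\tau}+\frac{\zeta^2}{2n^2}\Big).$$
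With $\eta N^2=16/(\delta r)$ and (4), it becomes
$$r^2\,\mathbb E\|\theta^+-y\|^2\le\frac\delta2G^2+\frac{128}\delta\Big(\frac{\sigma^2}{n\tau}+\frac{\kappa^2}{n^2}+\frac{4\beta^2G^2}{n^2}\Big).$$
Since $n\ge256H/\delta^2$, the last three terms are at most $\delta\epsilon^2/2$, $\delta\epsilon^2/2$ and $\delta G^2/2$, respectively. ∎

### A.3 Proof of Theorem 5.6 and Corollary 5.7

Let epoch $s$ have input $\theta_{s-1}$, parameters $(r_s,\delta_s)$, exact minimizer $y_s$ and output $\theta_s$. Put
$$G_s=r_s\|\theta_{s-1}-y_s\|,\qquad e_s=r_s\|\theta_s-y_s\| .$$
Lemma 5.5 gives $\mathbb Ee_s^2\le\delta_s(\mathbb EG_s^2+\epsilon^2)$.

**Search.** For the analysis, let all $m$ search epochs run, with $r=4\rho$. Set $y_0=\theta_0$ and $e_0=0$. Compare the objective of epoch $s$ at $y_s$ and at $y_{s-1}$. By (2),
$$F(y_s)+\frac{G_s^2}{2r}\le F(y_{s-1})+\frac{r+\rho}2\|y_{s-1}-\theta_{s-1}\|^2\le F(y_{s-1})+\frac{e_{s-1}^2}r .$$
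Thus $\sum_{s\le m'}G_s^2\le2r\Delta+2\sum_{s<m'}e_s^2$ for every $m'\le m$. By induction all these terms have finite expectation. Taking $m'=m$ and using $\delta_s=1/4$, we get
$$\mathbb EG_I^2=\frac1m\sum_{s\le m}\mathbb EG_s^2\le\frac{4r\Delta}m+\epsilon^2\le17\epsilon^2. \tag{9}$$

**Refinement.** Relabel epoch $I$ as epoch $0$, so that $r_i=2^{i+2}\rho$ for $0\le i\le J$. Fix $i\ge1$ and let $\varrho_i=\rho/r_i\le1/8$. With $Q$ the distillation loss of epoch $i$, define
$$P=r_i(\theta_{i-1}-y_i),\qquad E=r_i(\theta_{i-1}-y_{i-1}),\qquad h=\nabla F(y_{i-1})+\nabla Q(y_i).$$
Then $\|P\|=G_i$ and $\|E\|=2e_{i-1}$. Also $E-P=r_i(y_i-y_{i-1})$, and (3) gives $P-h=\nabla F(y_i)-\nabla F(y_{i-1})$. Convexity of $F+\frac\rho2\|\cdot\|^2$ therefore implies
$$\langle P-h,P-E\rangle\le\varrho_i\|P-E\|^2\le2\varrho_i(\|P\|^2+\|E\|^2).$$
On the other hand,
$$2\langle P-h,P-E\rangle=\|P\|^2-\|h\|^2-\|E\|^2+\|P-h-E\|^2 .$$
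By (2) and (3), $\|h\|\le(1+2\varrho_i)G_{i-1}+\varrho_iG_i$. Cauchy–Schwarz then gives $\|h\|^2\le(1+6\varrho_i)G_{i-1}^2+2\varrho_iG_i^2$. Together,
$$(1-6\varrho_i)\,G_i^2\le(1+6\varrho_i)\,(G_{i-1}^2+4e_{i-1}^2).$$
Taking expectations,
$$\mathbb EG_i^2+\epsilon^2\le\frac{1+6\varrho_i}{1-6\varrho_i}\,(1+4\delta_{i-1})\,(\mathbb EG_{i-1}^2+\epsilon^2).$$
Here $6\varrho_i=\frac32\cdot2^{-i}\le\frac34$ and $\sum_{i<J}\delta_i\le\frac54$. The product of these factors over $i$ is thus at most an absolute constant, and (9) gives $\mathbb EG_J^2\le C\epsilon^2$. Since $r_J\ge L$, (3) gives $\|\nabla F(\hat\theta)\|\le2G_J+e_J$. This proves the accuracy claim.

**Counting rounds.** As $H\ge1$, the number of rounds is at most
$$m\lceil4096H\rceil+J\lceil256J^2H\rceil\le C(\rho\Delta/\epsilon^2+J^3)H .$$
If $\beta+\kappa/\epsilon+S\le\sqrt\chi$, then $H\le H^*$. Otherwise the pooled mode is used. The virtual client satisfies Assumptions 5.1–5.4 with the parameters of Section 4.2, so the proof applies with $H=\sqrt\chi+1+\omega S\le2H^*$. ∎

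**Corollary.** Let $\epsilon^2$ be the stated right-hand side, with leading constant $C_0\ge1$. Then $J^3\le\rho\Delta/\epsilon^2$, and a term-by-term comparison gives $(\rho\Delta/\epsilon^2)H^*\le5T/C_0$. For large $C_0$, the rescaled Theorem 5.6 reaches accuracy $\epsilon^2$ within $T$ rounds. ∎

### A.4 Proof of Theorem 5.8

Auxiliary symbols in this subsection and the next are local to them.

Fix integers $b\ge1$ and $d\ge2b$. For $x\in\mathbb R^d$, set $x_0=1$ and $v_i=x_{i-1}-x_i$ for $1\le i\le d$. We say that *link* $i$ joins *sites* $i-1$ and $i$. Define
$$R(s)=\min\{|s|,1-s\},\qquad U(s)=\int_s^1R(t)\,dt,\qquad V(x)=b^{-2}\sum_{i=1}^dU(x_i).$$
The function $R$ is 1-Lipschitz, nonnegative for $s\le1$ and negative for $s>1$. It satisfies $|R(s)|=\operatorname{dist}(s,\{0,1\})$. Also $U\ge0$ everywhere, and $U\le1/4$ on $[0,1]$.

Each global objective below has a gradient of the form
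$$g_i=\phi_{i+1}-\phi_i-b^{-2}R(x_i),\qquad\phi_i=\mu_iv_i,\quad0<\mu_i\le1,\qquad\phi_{d+1}=0. \tag{10}$$
The next lemma controls $\phi$ by $g$, with constants that do not depend on $d$.

**Lemma A.1 (Link forces are controlled by the gradient).** *Let $\epsilon_0=b^{-3/2}/256$. For every $x$ and all weights $\mu_i$ in (10):*

*(a) $\|\phi\|\le132\,b\,\|g\|$ and $\|\phi\|_\infty\le16\sqrt b\,\|g\|$.*

*(b) If all $\mu_i=1$ and $x_d=0$, then $\|g\|\ge\epsilon_0$.*

*Proof.* (a) Extend $\phi$ and $g$ by zero. Let $M=16b$ and $\Gamma_i=\sum_{|j-i|\le M}|g_j|$. We claim that
$$|\phi_i|\le2\Gamma_i+\tfrac14\max\{|\phi_{i-M}|,|\phi_{i+M}|\}. \tag{11}$$
Suppose $P_0:=|\phi_i|>2\Gamma_i$, since otherwise (11) is immediate. The two endpoints of link $i$ have different values, so the smaller is below $1$ or the larger is above $1$. Call such an endpoint $s_1$. Walk along the chain away from link $i$, visiting sites $s_1,s_2,\dots$.

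Let $P_h$ be the value of $\pm\phi$ on the link after $s_h$. The sign is chosen so that $P_h>0$ when $x$ keeps moving in its initial direction, away from $1$. As long as $x_{s_h}$ lies on the same side of $1$ as $x_{s_1}$, (10) gives
$$P_h\ge P_{h-1}+b^{-2}|R(x_{s_h})|-|g_{s_h}| .$$
By induction, $P_h\ge P_0-\Gamma_i>P_0/2$ for all $h\le M$. Since the weights are at most $1$, each step moves $x$ at least $P_0/2$ farther from $1$. In particular, the walk meets neither site $0$, where $x_0=1$, nor link $d+1$, where $\phi_{d+1}=0$.

The values $x_{s_1},\dots,x_{s_M}$ are $P_0/2$-separated. At most $M/8+1\le M/4$ of them lie within $MP_0/32$ of any given point. So at least $M/2$ of them have $|R|\ge MP_0/32$, and
$$P_M\ge\frac{P_0}2+\frac{M^2P_0}{64b^2}\ge4P_0 .$$
The link after $s_M$ is $i-M$ or $i+M$, so (11) holds.

Finally, $\|\Gamma\|\le33b\|g\|$ and $\|\Gamma\|_\infty\le\sqrt{33b}\,\|g\|$. Taking norms in (11) gives
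$$\|\phi\|\le66b\|g\|+\tfrac12\|\phi\|,\qquad \|\phi\|_\infty\le2\sqrt{33b}\,\|g\|+\tfrac14\|\phi\|_\infty,$$
which proves (a).

(b) If $\|\phi\|_\infty\ge1/(16b)$, use (a). Otherwise consecutive values of $x$ differ by less than $1/(16b)$. Let $i$ be the first index with $x_i\le1/2$. Since $x_d=0$, the sites $i,\dots,i+b-1$ all exist, and their values lie in $[7/16,9/16]$. Summing (10) over these sites gives
$$\sum_{j=i}^{i+b-1}g_j\le\frac2{16b}-\frac7{16b}.$$
Hence $\|g\|\ge\frac5{16}b^{-3/2}\ge\epsilon_0$. ∎

**Three instances.** Let $h_a$ be the Huber function, equal to $\|v\|^2/2$ for $\|v\|\le a$ and to $a\|v\|-a^2/2$ otherwise. It is convex and 1-smooth, with gradient $\min\{1,a/\|v\|\}\,v$. Let $v_{\rm odd}$ and $v_{\rm even}$ collect the odd and the even links.

- **(I)** Half of the clients hold $\|v_{\rm odd}\|^2+V$. The others hold $\|v_{\rm even}\|^2+V$.
- **(II)** Half hold $2h_a(v_{\rm odd})+V$ and the others hold $2h_a(v_{\rm even})+V$, with $a=b^{-1/2}$.
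- **(III)** All clients hold $\sum_ih_a(v_i)+V$, with $a=1/(16b)$.

The map $x\mapsto v$ is affine and 2-Lipschitz. Every client loss $f_k$ is therefore nonnegative, 9-smooth and $b^{-2}$-weakly convex. In each case the gradient of the average $f$ has the form (10).

In all three cases, $x_d=0$ implies $\|\nabla f(x)\|\ge\epsilon_0$. If all weights equal $1$, this is Lemma A.1(b). Otherwise $\|\phi\|\ge b^{-1/2}$ in (II), or $\|\phi\|_\infty\ge1/(16b)$ in (III), and Lemma A.1(a) applies.

In (I) and (II) we have $\|\nabla f_k-\nabla f\|\le2\|\phi\|$. At every point, this is at most
$$264\,b\,\|\nabla f\|\ \text{ in (I)},\qquad 3b^{-1/2}=768\,b\,\epsilon_0\ \text{ in (II)}. \tag{12}$$

**Scaling.** Let $x^\circ_i=\max\{1-i/b,0\}$. Then $f(x^\circ)\le\frac1{2b}+\frac d{4b^2}\le\frac d{2b^2}$. For $b\le\sqrt\chi$, set
$$F_k(\theta)=\Lambda\gamma^2f_k(x^\circ+\theta/\gamma),\qquad\Lambda=\frac{\rho b^2}9,\qquad\gamma=\frac{2\epsilon}{\Lambda\epsilon_0}.$$
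Assumption 5.1 holds, and $\theta_d=0$ implies $\|\nabla F(\theta)\|\ge2\epsilon$.

The initial gap is at most $C_1\epsilon^2d/(\rho b)$ with $C_1=18\cdot256^2$. We take $d=\lfloor b\rho\Delta/(C_1\epsilon^2)\rfloor$, which is at least $2b$ by hypothesis. Then Assumption 5.2 holds.

Define the *level* of a vector as the larger of $b$ and the index of its last nonzero coordinate. The zero vector has level $b$. Since $R(0)=0$, a gradient at a point of level $i$ has level at most $i+1$, and only link $i+1$ contributes to its coordinate $i+1$. An algorithm that meets the target must reach level $d$ with probability at least $3/4$. It must therefore gain $d-b\ge d/2$ levels with that probability.

**Heterogeneity term.** Use exact gradients. By (12), Assumption 5.4 holds in (I) if $265b\le\beta$, and in (II) if $1536\,b\epsilon\le\kappa$. Choose
$$b=\Big\lfloor\min\Big\{\sqrt\chi,\ \max\Big\{\frac\beta{265},\frac\kappa{1536\epsilon}\Big\}\Big\}\Big\rfloor\ge1$$
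and the corresponding instance. No client holds two consecutive links, so each round gains at most one level. Hence
$$T\ge\frac d2\ge c\,\frac{\rho\Delta}{\epsilon^2}\min\Big\{\sqrt\chi,\ \beta+\frac\kappa\epsilon\Big\}.$$

**Remaining terms.** Use (III) with $b=\lfloor\sqrt\chi\rfloor$. The clients are identical, so Assumption 5.4 holds. At a query of level $i<d$, coordinate $i+1$ of the gradient has magnitude at most $\Lambda\gamma/(16b)=32\sqrt b\,\epsilon$.

Let the oracle multiply this coordinate by $Z/q$, where $Z$ is a fresh Bernoulli$(q)$ variable and
$$\frac1q=1+\frac{\sigma^2}{1024\,b\,\epsilon^2}.$$
This oracle is unbiased and has variance at most $\sigma^2$.

A client gains a level only on a call with $Z=1$. The gain in one round is thus at most the maximum $Y$ of $K$ Binomial$(\tau,q)$ variables. We have
$$\mathbb EY\le\min\{\tau,\ K\tau q,\ \log K+2\tau q\},$$
where the last bound follows from $e^{\mathbb EY}\le K(1+(e-1)q)^\tau$. Meeting the target requires $T\,\mathbb EY\ge3d/8$. Since $b/(\tau q)\ge S/1024$, we obtain
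$$T\ge c\,\frac{\rho\Delta}{\epsilon^2}\max\Big\{\frac{\sqrt\chi}\tau,\ \frac SK,\ \min\Big\{\frac{\sqrt\chi}{\log K},S\Big\}\Big\}.$$
The instance that gives the larger of the two bounds proves the theorem. ∎

### A.5 Proof of Theorem 5.9

**The instance.** Set
$$\ell=\min\Big\{\frac L4,\frac{\rho\kappa^2}{1024\epsilon^2}\Big\}\ge\frac\rho4,\qquad s=\frac{16\epsilon}{\sqrt{\rho\ell}},\qquad q=\frac\rho{32\epsilon}.$$
These satisfy $\ell s\le\kappa/2$, $\ell s^2q=8\epsilon$ and $\ell s^2q^2=\rho/4$.

Let $h$ vanish on $(-\infty,0]$, with $h'(t)=\ell\min\{t,s\}$ for $t\ge0$. Let $\varphi'(u)=-2\epsilon$ for $u\le\Delta/(4\epsilon)$. Beyond that point, $\varphi'$ rises with slope $\rho/4$ until it reaches zero, where it stays. Two equally weighted clients start at $(0,0)$ and hold
$$F_\pm(u,v)=\varphi(u)+h\big(|v|-s-s\cos qu\big)\mp\kappa v .$$

Both gradients are Lipschitz. Almost everywhere, the Hessian of the middle term is a positive semidefinite matrix of norm at most $\ell+\rho/4$ plus a matrix of norm at most $\rho/4$. So Assumption 5.1 holds. The gap of $F$ is at most $\Delta/2+8\epsilon^2/\rho\le\Delta$, and Assumption 5.4 holds with $\beta=1$.

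By symmetry, the two clients have the same $u$-trajectory, and every global model has $v=0$. A global model therefore has $\|\nabla F\|=2\epsilon$ as long as $u\le\Delta/(4\epsilon)$.

**One round.** Follow client $+$ through a round with learning rate $\eta$. Put
$$t_*=\frac{6s}\kappa,\qquad w=\frac{10\epsilon}\rho,\qquad a=20\epsilon t_* .$$
Since $\kappa\ge400\epsilon$, we have $\rho t_*\le1/2$, and so $a\le w$.

Each step changes $u$ by at most $10\eta\epsilon\le w$ and increases $v$ by at least $\eta\kappa/2$. After $j$ steps with $j\eta\ge t_*$, we have $v\ge3s$, and hence
$$\partial_uF_+\ge-2\epsilon+8\epsilon\sin qu .$$
Call the steps from then on *saturated*. Every period of $\sin qu$ contains an interval $[\alpha,\alpha+6w]$ on which $\sin qu\ge1/2$. A saturated step that starts in this interval decreases $u$ by at least $2\eta\epsilon$. A step that starts below $\alpha$ ends below $\alpha+w$. So saturated steps cannot move $u$ upward past any value in $[\alpha+w,\alpha+6w]$.

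Let $M\in[\alpha+w,\alpha+3w]$. We claim that a round starting at $u\le M$ ends at $u\le M+a$.

- If $\eta\le t_*$, at most $\lceil t_*/\eta\rceil$ steps are unsaturated. Together they move $u$ by at most $20\epsilon t_*=a$.
- If $\eta>t_*$, only the first step is unsaturated. It starts at $v=0$, so it increases $u$ by at most $2\eta\epsilon$. The second step either undoes this increase or ends below $\alpha+w$. Thus $u\le M$ after two steps.

In both cases the remaining steps are saturated, which proves the claim.

**Counting rounds.** By the claim, the running maximum of the global $u$ enters $(\alpha+w,\alpha+3w]$ no higher than $\alpha+w+a$. Inside this interval it rises by at most $a$ per round. It therefore stays there for at least
$$\Big\lfloor\frac{2w}a\Big\rfloor\ge\frac1{2\rho t_*}=\frac\kappa{192\epsilon}\sqrt{\frac\ell\rho}\ge c\,\frac\kappa\epsilon\min\Big\{\sqrt\chi,\ \frac\kappa\epsilon\Big\}$$
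rounds. The range $[0,\Delta/(4\epsilon)]$ contains $\lfloor\rho\Delta/(256\pi\epsilon^2)\rfloor\ge c\rho\Delta/\epsilon^2$ full periods, each with one such interval. Multiplying the two counts proves the theorem. ∎
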